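\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Vopt}{\tilde V}
\newcommand{\Vsim}{\tilde V_{\mathrm{sim}}}

\title{When Three Service Rates Suffice: A Dichotomy for Symmetric Users with Concave Costs of Shortfalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server fixes service rates for $m$ statistically identical users whose mean consumption is unknown, and pays a continuous concave cost $V$ of each user's long-term shortfall. Bhimaraju, Chatterjee, and Varshney showed that if the prior density of the consumption is non-increasing, some optimal allocation is \emph{simple}: all users but one receive either nothing or a common rate. We determine how far this extends, for bounded densities with bounded support. Simple allocations are optimal for all unimodal priors if and only if $V'$ is log-concave. For every other cost, including $\sqrt{x}$ and $\log(1+x)$, we construct uniformly Lipschitz unimodal priors on which simple allocations lose a constant as $m\to\infty$, and others on which the optimum needs $m$ different rates. Over this class of priors, the worst-case gap of the best allocation with $L$ distinct rates is $4^{-L}/m$, up to factors polynomial in $L$, for all $m>L\ge2$. Under a computability assumption on $V$, solving the problem to exponential precision is NP-hard. Finally, for a fixed prior, simple allocations are optimal for all costs and all guaranteed minimum rates if and only if the density rises log-concavely to its mode and is non-increasing afterwards.
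\end{abstract}

\begin{IEEEkeywords}
Optimization, Resource allocation, Unimodality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{lobal} optima of non-convex problems are usually out of reach, and the exceptions tend to rest on a structural result that leaves few candidates to compare. It is then important to know which modeling assumptions that result needs.

We study this question for the allocation problem of Bhimaraju, Chatterjee, and Varshney \cite{BCV}, which builds on \cite{BZC} and is motivated by streaming, energy grids, and supply chains. Each of $m$ users has an unknown consumption rate drawn from a prior $p$, and incurs a concave cost $V$ of its average shortfall. When $p$ is non-increasing on its support, the algorithm \textsc{SymAlloc} of \cite{BCV} is exact. It searches only over allocations with three rates: zero, a common rate, and one exceptional user's rate. Three considerations lead us to look further.

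{\bf Shape of the prior. } A non-increasing density makes the smallest possible consumption the most likely one. Consumption that clusters around a typical value is better described by a unimodal density.

{\bf Shape of the cost. } The guarantee in \cite{BCV} treats all concave costs alike. Under unimodal priors, the costs $1-e^{-x}$ and $\log(1+x)$ will turn out to behave in opposite ways.

{\bf Number of rates. } An operator may be able to offer only a few service tiers. If three rates are not enough, it needs to know what each further rate is worth.

\subsection{Contributions}

All costs below are continuous, and all priors are bounded densities with bounded support.

Our main result (Theorem~\ref{thm:hard}) is a construction that works for \emph{every} cost whose derivative is not log-concave. Unimodal priors can then make the expected cost equal to a line plus any sufficiently small smooth function on an interval, while keeping it convex beyond that interval. Three lower bounds follow. The allocations searched by \textsc{SymAlloc} can lose a constant as $m\to\infty$. Allocations with $2\le L<m$ rates can lose $\Omega(L^{-9}4^{-L}/m)$. If the iterated integrals of $V$ are efficiently computable, the problem is NP-hard at exponential precision, although the users are identical.

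The condition on $V$ is exact: if $V'$ is log-concave, the three-rate structure holds for all unimodal priors (Theorem~\ref{thm:easy}). The base $4$ and the factor $1/m$ are also exact: for Lipschitz priors, $L$ rates achieve a gap of $\mathcal O(L^{4}4^{-L}/m)$ (Theorem~\ref{thm:upper}).

We also identify the priors for which the structure holds for all costs and all guaranteed minimum rates (Theorems~\ref{thm:easy} and~\ref{thm:prior}). They include the non-increasing, the log-concave, and the truncated lognormal densities.

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:easy} the sufficient conditions. Sec.~\ref{sec:hard} contains the construction and the lower bounds. Sec.~\ref{sec:upper} proves the matching upper bound, Sec.~\ref{sec:prior} treats a fixed prior, and Sec.~\ref{sec:conclusion} lists open questions.

\section{System Model}
\label{sec:model}

The server has a resource of long-term average $\bar c$. User $i$ is served at average rate $s_i$, keeps what it receives in an unbounded buffer, and consumes at average rate $f_i$. Its long-term average shortfall is then $(f_i-s_i)^+$ \cite[Claim~1]{BCV}.\footnote{Here $x^+=\max(x,0)$.} As in \cite[Sec.~V]{BCV}, every $f_i$ has density $p$, and the rates $\{s_i\}$ are chosen from the prior alone. We do not consider servers that learn $f_i$ by watching the buffers.

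\subsection{Assumptions}

A \emph{cost} is a continuous, concave, non-decreasing function $V\not\equiv0$ on $[0,\infty)$ with $V(0)=0$. We write $h$ for its left derivative on $(0,\infty)$ and set $V=h=0$ on $(-\infty,0]$. No further smoothness is assumed. A non-negative function is \emph{log-concave} if its logarithm, with values in $[-\infty,\infty)$, is concave.

The function $h$ is log-concave for $V(x)=x$, $\min(x,1)$, and $1-e^{-x}$. It is not log-concave for $x^\alpha$ with $0<\alpha<1$, for $\log(1+x)$, for $x/(1+x)$, or for any piecewise linear cost with two different positive slopes.

A \emph{prior} is a bounded probability density $p$ that vanishes outside an interval $[0,b]$. Its distribution function is $P$. The following definitions allow $p$ to be changed on a null set. A prior is \emph{unimodal} if, for some $M$, it is non-decreasing on $(-\infty,M]$ and non-increasing on $[M,\infty)$. It has a \emph{log-concave rise} if $M$ can be chosen so that $p$ is also log-concave on $(-\infty,M]$. A density that is non-increasing on its support $[a,b]$ qualifies, with $M=a$.

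We write $\mathcal U(b,\Lambda)$ for the set of unimodal priors on $[0,b]$ that are $\Lambda$-Lipschitz on $[0,\infty)$.

\subsection{Objective}

The expected cost of a user served at rate $s$ is
\begin{align}
\K(s)=\EX\,V(f-s)=\int_0^\infty h(x)\big(1-P(s+x)\big)\,dx. \label{eq:K}
\end{align}
It is continuous, non-increasing, and zero on $[b,\infty)$. The problem is
\begin{align}
\Vopt=\min_{\ell\le s_i\le b}\ \frac1m\sum_{i=1}^m\K(s_i)
\quad\text{s.t.}\quad \sum_{i=1}^m s_i\le\bar c. \label{eq:prob}
\end{align}
The \emph{floor} $\ell\in[0,b)$ is a guaranteed minimum rate, and $\bar c\ge m\ell$. \emph{Unless a floor is mentioned, $\ell=0$}, which is the problem in \cite{BCV}. The \emph{gap} of a feasible allocation is its objective value minus $\Vopt$.

An allocation is \emph{simple} if all users but at most one receive either $\ell$ or a common rate $r$. Let $\Vsim$ be the minimum of \eqref{eq:prob} over simple allocations, and $\Vopt_L$ the minimum over allocations with at most $L$ distinct rates. These minima exist by compactness.

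Every output of \textsc{SymAlloc} is simple. As in that algorithm, $\Vsim$ is found by $m$ scalar searches: fix the number of users at the common rate, vary the exceptional rate, and take $r$ as large as the constraints allow.

\begin{remark}
The three-rate structure comes from the S-shape of $\K$. Allocation with S-shaped returns was studied earlier in \cite{Ginsberg,AG}, and \cite{AG} proves NP-hardness when the return functions differ across users. For arbitrary $\K$, a gap of $\mathcal O(1/m)$ follows from the Shapley--Folkman argument \cite{AE,UB}. Our lower bounds face two restrictions. First, all users have the same function $\K$. Second, we cannot choose $\K$ freely, since it must arise from a prescribed cost and a unimodal prior.
\end{remark}

\section{Reduction to a Concave-Convex Shape}
\label{sec:easy}

We start with the cases in which the structure found in \cite{BCV} persists.

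\begin{theorem}
\label{thm:easy}
Suppose that
\begin{itemize}
\item[(a)] $h$ is log-concave and $p$ is unimodal, or
\item[(b)] $V$ is any cost and $p$ has a log-concave rise.
\end{itemize}
Then $\Vsim=\Vopt$ for every $m$, every floor, and every $\bar c$.
\end{theorem}

Call a function \emph{concave-convex} if it is concave on $[0,s_0]$ and convex on $[s_0,b]$ for some $s_0\in[0,b]$. A continuous pointwise limit of such functions is again concave-convex, as one sees by passing to a subsequence along which $s_0$ converges. The next claim extends \cite[Claim~3]{BCV}.

\begin{claim}
\label{cl:shape}
Under (a) or (b), $\K$ is concave-convex.
\end{claim}

\begin{proof}
(a) Let $X$ be independent of $f$, with density $h/V(b)$ on $(0,b)$. Then $\K(s)=V(b)\Pr(f-X>s)$ for $s\ge0$. Ibragimov's theorem \cite{Ibragimov} states that the convolution of a log-concave density with a unimodal distribution is unimodal, meaning that its distribution function is convex and then concave. Apply it to $-X$ and $f$.

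(b) Assume first that $H=h(0+)$ is finite. Then $h(x)=H\Pr(Y\ge x)$ for $x>0$, for a random variable $Y\in(0,\infty]$. By \eqref{eq:K}, $\K'(s)=-H\,\EX[P(s+Y)-P(s)]$. So $\K'$ is Lipschitz and, with $p(\infty)=0$,
\begin{align}
\K''(s)=H\big(p(s)-\EX\,p(s+Y)\big)\quad\text{a.e.} \label{eq:second}
\end{align}
The right side is non-positive where $p(s)=0$ and non-negative for $s\ge M$. On the interval $\{s\le M:p(s)>0\}$, for each $x>0$,
\begin{align*}
\frac{p(s+x)}{p(s)}=\frac{p(\min(s+x,M))}{p(s)}\cdot\frac{p(\max(s+x,M))}{p(M)}.
\end{align*}
The first factor is non-increasing in $s$ because $p(\min(\cdot,M))$ is log-concave. The second is non-increasing by unimodality. Hence the right side of \eqref{eq:second}, divided by $p(s)$, is non-decreasing on this interval. Altogether $\K''$ is non-positive and then non-negative.

If $H=\infty$, replace $h$ by $\min(h,n)$ and let $n\to\infty$.
\end{proof}

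\begin{proof}[Proof of Theorem~\ref{thm:easy}]
We use the exchange argument of \cite[Claims~4 and~5]{BCV}. By Claim~\ref{cl:shape}, $\K$ is concave on $[\ell,s_0]$ and convex on $[s_0,b]$ for some $s_0\ge\ell$. Take an optimal allocation. While two rates lie in $(\ell,s_0)$, move them apart, keeping their sum, until one reaches an endpoint. Then replace the rates in $[s_0,b]$ by their average. Neither step increases the cost, and the result is simple.
\end{proof}

\section{Lower Bounds When $V'$ Is Not Log-Concave}
\label{sec:hard}

We now show that Theorem~\ref{thm:easy}(a) extends to no other cost, and measure how badly it fails.

\begin{theorem}
\label{thm:hard}
Let $V$ be any cost for which $h$ is not log-concave. There are $b,\Lambda,c_0>0$, depending only on $V$, such that the following hold with $\mathcal U=\mathcal U(b,\Lambda)$.
\begin{itemize}
\item[(i)] There are $p\in\mathcal U$ and $\sigma>0$ such that, with $\bar c=\sigma m$,
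\[\liminf_{m\to\infty}\,(\Vsim-\Vopt)>0.\]
\item[(ii)] For all $m>L\ge2$ there are $p\in\mathcal U$ and $\bar c$ such that
\[\Vopt_L-\Vopt\ge\frac{c_0}{L^{9}\,4^{L}\,m}.\]
In particular, for $L=m-1$, every optimum of this instance uses $m$ distinct rates.
\item[(iii)] Suppose that the first four iterated integrals of $V$ are computable in polynomial time on bounded intervals. Given $m$, $\bar c$, and a polynomial-time evaluator for a positive multiple of $\K$, where $p\in\mathcal U$, it is NP-hard to find a feasible allocation with gap at most $2^{-m^2}$.
\end{itemize}
\end{theorem}

All three parts rest on the following construction.

\begin{claim}
\label{cl:universal}
If $h$ is not log-concave, there are rationals $b>\delta>0$ and $\gamma>0$, reals $\lambda,\Lambda>0$, and a convex function $\K_*$ on $[0,\infty)$ with
\[\K_*(s)=\K_*(0)-\lambda s\quad\text{for }0\le s\le\delta,\]
such that the following holds. Let $\varphi\in C^2[0,\infty)$ vanish on $[\delta,\infty)$ and have a $\gamma$-Lipschitz second derivative. Then there are $p\in\mathcal U(b,\Lambda)$ and $Z\in(0,b]$ with
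\[Z\K=\K_*+\varphi\quad\text{on }[0,\infty).\]
\end{claim}

\begin{proof}
We work in the reflected variable $y=b-s$, in which $\K$ is a convolution. Let $\iota(y)=y^+$. There is a non-negative, locally finite measure $U$ on $[0,\infty)$ such that
\begin{align}
U*V=\iota. \label{eq:U}
\end{align}
This is classical, and Appendix~\ref{app:U} gives a proof. Put $\bar u=U([0,1])$.

\emph{Step 1: smoothing.} On the interval $\{h>0\}$, the function $\log h$ is monotone, left-continuous, and not concave. It is therefore not midpoint concave, and there are $x>d>0$ with $h(x)^2<h(x-d)h(x+d)$.

Let $\rho$ be the symmetric triangular density on $[0,\epsilon]$, and let $g=h*\rho=V*\rho'$. Then
\[g'(y)=4\epsilon^{-2}\big(V(y)-2V(y-\epsilon/2)+V(y-\epsilon)\big),\]
so $g\in C^1(\mathbb R)$. Also $g$ is zero on $(-\infty,0]$, positive on $(0,\epsilon]$, and non-increasing on $[\epsilon,\infty)$. By left-continuity, $g\to h$ pointwise as $\epsilon\to0$. We can thus fix a rational $\epsilon<d$ with
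\begin{align}
g(x)^2<g(x-d)\,g(x+d). \label{eq:viol}
\end{align}
Moving $d$ slightly, we may take it rational too. By \eqref{eq:viol}, $g>0$ on $(0,x+d]$.

\emph{Step 2: a non-negative function that is small and increasing near $b$.} Consider $R(y)=g(y)/g(y-d)$ on $(d,x+d]$. It is continuous and positive, tends to $\infty$ as $y\downarrow d$, and satisfies $R(x)<R(x+d)\le1$. So it has a minimum $A_*\in(0,1)$, and its largest minimizer $y_*$ lies in $(d,x+d)$.

The function $\nu_*=g-A_*g(\cdot-d)$ is non-negative on $(-\infty,x+d]$, zero at $y_*$, and positive on $(y_*,x+d]$. By the mean value theorem, $\nu_*'>0$ at points arbitrarily close to $y_*$ on its right. Hence there is a rational $b\in(y_*,x+d)$ with $\nu_*'(b)>0$ and $2\bar u\nu_*(b)<1-A_*$. For a rational $A>0$ slightly below $A_*$, the function $\nu=g-Ag(\cdot-d)$ satisfies
\begin{align}
\nu\ge0\text{ on }(-\infty,b],\qquad 2\bar u\,\nu(b)<1-A, \label{eq:nu}
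\end{align}
and $\nu'(b)>0$. Choose rationals $\gamma,\delta>0$ such that $2\delta<\min(1,b-d)$ and $\nu'\ge\gamma$ on $[b-2\delta,b]$. Note that $\nu(b)\ge2\gamma\delta$.

\emph{Step 3: the prior.} Let $\chi$ be $0$ on $(-\infty,b-2\delta]$, $1$ on $[b-\delta,\infty)$, and linear in between. For $y\le b$ define
\begin{align*}
w(y)&=\varphi''(b-y),\qquad \psi(y)=\chi(y)\nu(y)-w(y),\\
q_0(y)&=\int_{-\infty}^y\big(\rho(z)-A\rho(z-d)\big)\,dz,\\
q(y)&=q_0(y)-(U*\psi)(y).
\end{align*}
The function $\psi$ vanishes up to $b-2\delta$. On $[b-2\delta,b-\delta]$ it is a product of non-negative non-decreasing functions. On $[b-\delta,b]$ it equals $\nu-w$, where $\nu'\ge\gamma$ and $w$ is $\gamma$-Lipschitz. So $\psi$ is non-decreasing. It is Lipschitz with a constant independent of $\varphi$, and $\psi(b)\le\nu(b)+\gamma\delta\le2\nu(b)$.

For $y\le b$, only the restriction of $U$ to $[0,2\delta]$ contributes to $(U*\psi)(y)$. Since $U\ge0$, the function $U*\psi$ is also non-decreasing, uniformly Lipschitz, and zero up to $b-2\delta>d$. By \eqref{eq:nu} it is less than $1-A$.

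The function $q_0$ rises from $0$ to $1$ on $[0,\epsilon]$ and equals $1$ on $[\epsilon,d]$. After $d$ it is non-increasing and at least $1-A$. Therefore $0\le q\le1$, and $q$ is non-decreasing up to $d$ and non-increasing on $[d,b]$. Let $Z=\int_0^bq\in[d-\epsilon,b]$, and put
\[p(f)=q(b-f)/Z\quad\text{for }f\ge0.\]
Then $p\in\mathcal U(b,\Lambda)$ for a constant $\Lambda$ independent of $\varphi$.

\emph{Step 4: the expected cost.} For $s\ge0$ we have $Z\K(s)=(V*q)(b-s)$. Since $q_0=\iota*(\rho'-A\rho'(\cdot-d))$, we get $V*q_0=\iota*\nu$. With \eqref{eq:U}, on $(-\infty,b]$,
\[V*q=\iota*(\nu-\psi)=\iota*\big((1-\chi)\nu\big)+\iota*w.\]
The last term equals $\varphi(b-y)$, because both vanish for $y\le b-\delta$ and have second derivative $w$. Hence $Z\K=\K_*+\varphi$, where
\begin{align}
\K_*(s)=\int_0^{b-\delta}(b-s-z)^+\big(1-\chi(z)\big)\nu(z)\,dz. \label{eq:Kstar}
\end{align}
This function is convex because $\nu\ge0$. On $[0,\delta]$ it is affine with slope $-\lambda$, where $\lambda=\int_0^{b-\delta}(1-\chi)\nu\ge\int_0^dg>0$.
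\end{proof}

The next claim gives a condition under which simple allocations lose a constant. We allow a floor so that we can reuse it in Sec.~\ref{sec:prior}.

\begin{claim}
\label{cl:bridge}
Let $\xi$ be an affine function with negative slope such that $E=\K-\xi\ge0$ on $[\ell,b]$. Suppose that $E(\ell)>0$ and $E(u)=E(v)=0<E(\sigma)$ for some $u<\sigma<v$ in $[\ell,b]$. Then, with floor $\ell$ and $\bar c=\sigma m$, we have $\liminf_m(\Vsim-\Vopt)>0$.
\end{claim}

\begin{proof}
An allocation with mean rate $\bar s\le\sigma$ has objective value
\[\xi(\sigma)+|\xi'|(\sigma-\bar s)+\frac1m\sum_iE(s_i).\]
Using only the rates $u$ and $v$, we can make $\sigma-\bar s\le b/m$. Thus $\Vopt\to\xi(\sigma)$.

Suppose that the values of some simple allocations tend to $\xi(\sigma)$ along a subsequence of $m$. Then $\bar s\to\sigma$, and the fraction of users at $\ell$ tends to $0$ because $E(\ell)>0$. So the common rate tends to $\sigma$, and $\frac1m\sum_iE(s_i)\to E(\sigma)>0$. This is a contradiction.
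\end{proof}

For parts (ii) and (iii) we use $\varphi$ to force the rates close to a prescribed finite set. Let $c_1=\min(\gamma\delta^3/48,\lambda\delta)/b$.

\begin{claim}
\label{cl:wells}
Let $N$ be a positive integer and $\theta=\delta/N$. Let $\mathcal T\subset[2,N-1]$ be a set of points at least $2$ apart. There is $p\in\mathcal U$ with the following property.

Let $C$ be a sum of $m$ elements of $\mathcal T\cup\{0\}$, with repetition allowed, and let $\bar c=\theta C$. Let $\{s_i\}$ be feasible with gap $\Delta$, and suppose that $D:=N^3m\Delta/c_1<1$. Then each $x_i=s_i/\theta$ is at distance less than $1$ from a unique $\hat x_i\in\mathcal T\cup\{0\}$, and
\begin{align}
\Big|\sum_i\hat x_i-C\Big|\le D+\sqrt{nD}, \label{eq:round}
\end{align}
where $n$ is the number of non-zero $\hat x_i$.
\end{claim}

\begin{proof}
For $x\ge0$ let
\begin{align}
\Omega(x)=1-\big((1-x)^+\big)^3-\sum_{t\in\mathcal T}\big((1-(x-t)^2)^+\big)^3. \label{eq:Omega}
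\end{align}
The supports of the subtracted terms have disjoint interiors. So $0\le\Omega\le1$, $\Omega$ is $C^2$, and $\Omega''$ is $48$-Lipschitz. Moreover $\Omega$ vanishes on $\mathcal T\cup\{0\}$, and it equals $1$ at distance at least $1$ from this set. We have $\Omega(x)\ge x$ on $[0,1]$, and $\Omega(x)\ge(x-t)^2$ within distance $1$ of $t\in\mathcal T$.

Apply Claim~\ref{cl:universal} to $\varphi(s)=\zeta(\Omega(s/\theta)-1)$ with $\zeta=\gamma\theta^3/48$. By convexity, $\K_*(s)\ge\K_*(0)-\lambda s$ for all $s\ge0$. Therefore
\begin{align*}
Z\sum_i\K(s_i)\ge{}& m(\K_*(0)-\zeta)-\lambda\theta C\\
&+\zeta\sum_i\Omega(x_i)+\lambda\theta\Big(C-\sum_ix_i\Big),
\end{align*}
with equality if all $s_i\le\delta$. The last two terms are non-negative. They vanish for the allocation given by the assumed representation of $C$, which is thus optimal. Using $Z\le b$, we obtain
\[\sum_i\Omega(x_i)+\Big(C-\sum_ix_i\Big)\le D.\]
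As $D<1$, every $\hat x_i$ is defined. The unused budget and the errors $|x_i-\hat x_i|$ with $\hat x_i=0$ sum to at most $D$. The squares of the other $n$ errors sum to at most $D$. The Cauchy--Schwarz inequality gives \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Take $N=5$ and $\mathcal T=\{2,4\}$, and define $\varphi$ as above but without the term $((1-x)^+)^3$ in \eqref{eq:Omega}. With $\xi(s)=(\K_*(0)-\zeta-\lambda s)/Z$, we have $Z(\K-\xi)(s)\ge\zeta\Omega(s/\theta)$, with equality on $[0,\delta]$. Claim~\ref{cl:bridge} applies with $\ell=0$ and $(u,\sigma,v)=(2\theta,3\theta,4\theta)$.

(ii) Let $k=L+1$, so $3\le k\le m$. Put $N=2k^2$, $\eta=1/(k2^{k+1})$, and
\[\mathcal T=\{t_j=k^2+2j+2^j\eta:\ 1\le j\le k\}.\]
Apply Claim~\ref{cl:wells} with
\[C=\sum_jt_j=k^3+k^2+k+(2^{k+1}-2)\eta.\]
Consider a feasible allocation with $D<\eta^2/(4k)$. If $\hat x_i\ne0$, then $x_i>k^2+1$. Since $(k+1)(k^2+1)>C$, we have $n\le k$. The right side of \eqref{eq:round} is then less than $\eta$. The left side is an integer multiple of $\eta$, so $\sum_i\hat x_i=C$.

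Let $n_j$ be the number of users with $\hat x_i=t_j$. Since $\sum_jn_j2^j\eta\le1/2$, comparing fractional parts gives
\[\sum_jn_j2^j=2^{k+1}-2,\qquad\sum_jn_j\le k.\]
The number $2^{k+1}-2$ has $k$ binary ones, so it is not a sum of fewer than $k$ powers of two. If some $n_j\ge2$, merging two equal powers would give such a sum. Hence all $n_j\le1$, and so all $n_j=1$. The allocation therefore has at least $k$ distinct rates.

Every allocation with at most $L$ rates thus has $D\ge\eta^2/(4k)$, that is,
\[\Delta\ge\frac{c_1\eta^2}{4kN^3m}=\frac{c_1}{128\,k^9\,4^k\,m}.\]

(iii) We reduce from the NP-complete problem Exact Cover by 3-Sets \cite{GJ}. Given a family $\mathcal F$ of three-element subsets of $\{1,\dots,3m\}$, it asks whether $m$ of them partition this set. Put $B=27m^2+1$, $\eta=(m+1)^{-3m}$, and, for $1\le e\le3m$,
\[a_e=e+Be^2+B^2e^3,\qquad \tau_e=3a_e+\eta(m+1)^{e-1}.\]
Let $\mathcal T=\{\sum_{e\in S}\tau_e:S\in\mathcal F\}$, $C=\sum_e\tau_e$, and $N=9a_{3m}+2$. Note that $N$ is polynomial in $m$.

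Read in base $B$, the sum $\sum_{e\in S}a_e$ determines the first three power sums of $S$, and hence $S$. Over any $m$ triples, the terms containing $\eta$ add up to at most $\eta m\sum_e(m+1)^{e-1}<1$. In particular, different triples give points at least $2$ apart, so we may take $p$ from Claim~\ref{cl:wells} and set $\bar c=\theta C$.

This instance can be built in polynomial time. The function $\varphi$ is piecewise polynomial with rational data. The fixed function $\nu$ is a rational combination of translates of the integral of $V$. Integration by parts in \eqref{eq:Kstar} therefore expresses $\K_*$ through iterated integrals of $V$ of order at most four. This gives an evaluator for $Z\K$.

Suppose an exact cover exists. Then $C$ is a sum of $m$ elements of $\mathcal T$. For all large $m$, a gap of at most $2^{-m^2}$ implies $D<\eta^2/(4m)$. As in (ii), \eqref{eq:round} then gives $\sum_i\hat x_i=C$. Compare the fractional parts in base $m+1$. There are no carries, so the triples corresponding to the non-zero $\hat x_i$ cover each element exactly once. We can thus decide the instance by rounding the allocation and checking whether the result is an exact cover.
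\end{proof}

\begin{remark}
For $V(x)=x+\min(x,1)$, the restriction of $U$ to $[0,2\delta]$ is an atom of mass $1/2$ at zero. The priors in (iii) are then piecewise polynomial with rational data, so hardness also holds with the prior itself as input. In all cases the hardness needs high precision: since $\K$ is Lipschitz, dynamic programming on a grid achieves any inverse-polynomial gap in polynomial time.
\end{remark}

\begin{remark}
The closest results to Claim~\ref{cl:universal} that we know concern modes of convolutions. Ibragimov \cite{Ibragimov} showed that a density that is not log-concave destroys the unimodality of some distribution. Sato \cite{Sato} showed that a suitably chosen unimodal distribution, convolved with itself, can have any number of modes. Neither gives Theorem~\ref{thm:hard}. First, we need many oscillations with one factor, $h$, prescribed. Second, extra oscillations need not affect the optimum when they lie above the convex envelope of $\K$. Claim~\ref{cl:universal} controls their exact shape and places them on the envelope.
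\end{remark}

\section{A Matching Upper Bound for $L$ Rates}
\label{sec:upper}

Theorem~\ref{thm:hard}(ii) is tight up to a polynomial in $L$, uniformly in $m$. The upper bound does not need unimodality.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C_0$ such that, for every cost $V$, every prior on $[0,b]$ that is $\Lambda$-Lipschitz on $[0,\infty)$, and all $m$, $\bar c$, and $L\ge2$,
\[\Vopt_L-\Vopt\le C_0V(b)(1+\Lambda b^2)\frac{L^4}{4^L\,m}.\]
\end{theorem}

We remove one rate at a time by a pigeonhole exchange. This idea comes from work on sparse integer solutions \cite{ES,KOW}. In particular, \cite{KOW} bounds the residual of $k$-sparse approximate solutions of one linear equation by a multiple of $2^{-k}$, and shows that this order is tight. Here we must also preserve the number of users and control a nonlinear objective. Optimality lets us pay only the square of the residual.

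For $s\ge0$ we have $\K'(s)=-\int_0^bh(x)p(s+x)\,dx$. So $\K'$ is $\Gamma$-Lipschitz on $[0,\infty)$, with $\Gamma=\Lambda V(b)$. Write $G_k=m\Vopt_k$ and $\eta_k=48k^22^{-k}$. Note that $\eta_k\le1$ for $k\ge13$.

\begin{claim}
\label{cl:remove}
For $k\ge13$, we have $G_{k-1}\le G_k+\Gamma b^2\eta_k^2$.
\end{claim}

\begin{proof}
Take an allocation attaining $G_k$. We may assume that it has exactly $k$ distinct rates $r_j$, used by $n_j\ge1$ users each. Number them so that $n_1$ is the largest $n_j$, and $n_2|r_2-r_1|$ is the largest $n_j|r_j-r_1|$. For $S\subseteq\{3,\dots,k\}$ define
\begin{align*}
\mu_S&=\sum_{j\in S}n_j\frac{r_j-r_1}{r_2-r_1},\\
I_S&=\lfloor\mu_S\rfloor,\qquad J_S=\sum_{j\in S}n_j-I_S.
\end{align*}
Then $I_S\in[-kn_2,kn_2)$ and $J_S\in[-kn_1,2kn_1)$. So the pair $(\lfloor I_S/n_2\rfloor,\lfloor J_S/n_1\rfloor)$ takes at most $6k^2$ values. Some value is shared by at least $2^{k-2}/(6k^2)=2/\eta_k\ge2$ sets. Among these are two sets $S\ne S'$ for which the fractional parts of $\mu_S$ and $\mu_{S'}$ differ by at most $\eta_k$.

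Put $z_1=J_{S'}-J_S$, $z_2=I_{S'}-I_S$, and
\[z_j=n_j(\mathbf 1_{j\in S}-\mathbf 1_{j\in S'})\quad\text{for }j\ge3.\]
Then $|z_1|<n_1$, $|z_2|<n_2$, and $\sum_jz_j=0$. The residual
\[e=\sum_jz_jr_j=(r_2-r_1)\big((\mu_S-I_S)-(\mu_{S'}-I_{S'})\big)\]
satisfies $|e|\le\eta_k|r_2-r_1|$. Let $i\in\{1,2\}$ index the larger of $r_1,r_2$, so that $r_i\ge|e|$.

For each sign, form an allocation with group sizes $n_j\pm z_j$ and the same rates, except that group $i$ receives $r_i\mp e/(n_i\pm z_i)\ge0$. Each has $m$ users and uses the same total resource as before. A rate above $b$ can be lowered to $b$ at no cost. Since $n_i\pm z_i\ge1$, Taylor's theorem bounds the two total costs by
\[G_k\pm W+\Gamma e^2/2,\quad W=\sum_jz_j\K(r_j)-e\K'(r_i).\]
Both allocations have at most $k$ rates, so both cost at least $G_k$. Hence $|W|\le\Gamma e^2/2$, and both cost at most $G_k+\Gamma e^2$. Since $S\ne S'$, one of them has an empty group.
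\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $G_k=m\Vopt$ for $k\ge m$. For $L\ge12$, sum Claim~\ref{cl:remove} over $k>L$ and use $\sum_{k>L}\eta_k^2=\mathcal O(L^44^{-L})$.

For $2\le L<12$ it is enough to show $G_2\le m\Vopt+V(b)$, which is the usual Shapley--Folkman estimate. Let $\sigma=\min(\bar c/m,b)$. The convex envelope $\hat\K$ of $\K$ on $[0,b]$ is non-increasing, so $\Vopt\ge\hat\K(\sigma)$. There are $u\le v$ and $\pi\in[0,1]$ with $\sigma=\pi u+(1-\pi)v$ and $\hat\K(\sigma)=\pi\K(u)+(1-\pi)\K(v)$. Serve $\lceil\pi m\rceil$ users at rate $u$ and the others at rate $v$. This is feasible and costs at most $m\hat\K(\sigma)+V(b)$.
\end{proof}

\section{Priors Without a Log-Concave Rise}
\label{sec:prior}

We finally fix the prior and let the cost vary. The hypothesis of Theorem~\ref{thm:easy}(b) is then necessary, and the two-slope costs
\[V_{A,d}(x)=(1-A)x+A\min(x,d),\quad 0<A<1,\ d>0,\]
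are enough to show it. The counterexample may use a positive floor.

\begin{theorem}
\label{thm:prior}
If the prior $p$ does not have a log-concave rise, there are a two-slope cost, a floor $\ell\in[0,b)$, and $\sigma>\ell$ such that, with $\bar c=\sigma m$,
\[\liminf_{m\to\infty}\,(\Vsim-\Vopt)>0.\]
\end{theorem}

Let $\K_{A,d}$ be the expected cost under $V_{A,d}$. By \eqref{eq:second},
\begin{align}
\K_{A,d}''(s)=p(s)-Ap(s+d)\quad\text{a.e.} \label{eq:twoslope}
\end{align}
We need the following converse of Claim~\ref{cl:shape}(b), which involves no floor.

\begin{claim}
\label{cl:converse}
If every $\K_{A,d}$ is concave-convex, then $p$ has a log-concave rise.
\end{claim}

\begin{proof}
The proof is in Appendix~\ref{app:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
By Claim~\ref{cl:converse}, some $\K_{A,d}$ is not concave-convex. Write $F_\alpha=p-\alpha p(\cdot+d)$. Then $F_A$ has a Lebesgue point $\ell\in(0,b)$ such that $F_A(\ell)>0$ and $F_A<0$ on a subset of $(\ell,b)$ of positive measure. Choose $\ell'\in(\ell,b)$ such that $\int_\ell^sF_A>0$ for all $s\in(\ell,\ell']$.

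Let $A_0$ be the largest $\alpha\in[0,A]$ for which $F_\alpha\ge0$ a.e.\ on $(\ell,b)$. Then $A_0<A$. Fix $\alpha\in(A_0,A)$ with $\alpha-A_0<\int_\ell^{\ell'}F_A$, and let $\K=\K_{\alpha,d}$. As $\alpha>A_0$, $\K$ is not convex on $[\ell,b]$.

We have $F_\alpha\ge F_A$, and $F_\alpha\ge-(\alpha-A_0)p(\cdot+d)$ a.e.\ on $(\ell,b)$. Using the first bound up to $\ell'$ and the second after it, we get $\int_\ell^sF_\alpha>0$ for all $s\in(\ell,b]$. Hence
\begin{align}
\K(s)>\K(\ell)+\K'(\ell)(s-\ell)\quad\text{for }s\in(\ell,b]. \label{eq:tangent}
\end{align}

Pick $\sigma$ at which $\K$ exceeds its convex envelope on $[\ell,b]$. Around $\sigma$ the envelope agrees with an affine function $\xi\le\K$ that meets $\K$ at some points $u<\sigma<v$. Its slope is negative, since $\xi(u)=\K(u)\ge\K(\sigma)>\xi(\sigma)$. If $\K(\ell)=\xi(\ell)$, then $\K'(\ell)\ge\xi'$, and $s=v$ violates \eqref{eq:tangent}. So $\K(\ell)>\xi(\ell)$, and Claim~\ref{cl:bridge} completes the proof.
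\end{proof}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

For symmetric users, the structure behind \textsc{SymAlloc} extends to all unimodal priors exactly when the marginal cost is log-concave. For every other cost, no bounded number of rates is enough. On the class of Lipschitz unimodal priors in Theorem~\ref{thm:hard}, the worst-case price of using $L$ rates is $4^{-L}/m$ up to polynomial factors in $L$.

Three questions remain. (i)~What is the correct polynomial factor, between $L^{-9}$ and $L^4$? (ii)~Our proof of Theorem~\ref{thm:prior} uses a floor. Which priors make simple allocations optimal for all costs when only $\ell=0$ is allowed? (iii)~For a fixed prior without a log-concave rise, how many rates can an optimum need as the cost varies?

\appendices

\section{Existence of the Measure $U$}
\label{app:U}

The measure in \eqref{eq:U} is a renewal measure, also known as the resolvent of the first kind of $h$ \cite[Ch.~5]{GLS}.

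Suppose $H=h(0+)<\infty$, and write $h(x)=H\Pr(Y\ge x)$ for $x>0$, with $Y\in(0,\infty]$. Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent copies of $Y$. Define $U=H^{-1}\sum_{n\ge0}\Pr(S_n\in\cdot)$ on $[0,\infty)$. As $S_n\to\infty$ almost surely, for $y>0$,
\[(U*h)(y)=\sum_{n\ge0}\Pr(S_n<y\le S_{n+1})=1.\]
Integrating gives \eqref{eq:U}. Evaluating \eqref{eq:U} at $2y$ gives $U([0,y])\le2y/V(y)$.

In general, let $V_n$ be the cost with derivative $\min(h,n)$, and let $U_n$ be its measure. Then $V_n\to V$ uniformly, and the last bound shows that the masses $U_n([0,y])$ are bounded for each $y$. A subsequence of $U_n$ therefore converges vaguely on $[0,\infty)$ to a locally finite measure $U\ge0$. The function $z\mapsto V(y-z)$ is continuous with compact support in $[0,\infty)$. So along this subsequence, $(U*V)(y)=\lim_n(U_n*V_n)(y)=y^+$.

\section{Proof of Claim~\ref{cl:converse}}
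\label{app:converse}

As $A\uparrow1$ and then $d\downarrow0$, the function $\K_{A,d}/d$ tends pointwise to $1-P$. So $1-P$ is concave-convex, and $p$ is unimodal. Let $p^*$ be its essential supremum. We can choose the version of $p$ and the mode $M$ so that $p(M)=p^*$, and $p$ is right-continuous and less than $p^*$ on $(-\infty,M)$. Let $a=\inf\{s:p(s)>0\}$. If $a=M$ we are done, so assume $a<M$.

Suppose that $a<s<t<M$, and that $p$ is positive and continuous at $s$, $t$, $s+d$, and $t+d$. We claim that
\begin{align}
\frac{p(t)}{p(t+d)}\ge\min\Big(1,\frac{p(s)}{p(s+d)}\Big). \label{eq:ratio}
\end{align}
Otherwise choose $A$ strictly between the two sides. By \eqref{eq:twoslope}, $\K_{A,d}$ is strictly convex near $s$ and strictly concave near $t$, contrary to the hypothesis.

Take $t=s+d$ with $s+2d<M$. Then \eqref{eq:ratio} reads $p(s+d)^2\ge p(s)p(s+2d)$. Since $p$ has countably many discontinuities, right-continuity extends this to all such $s$ and $d$. So $\log p$ is monotone and midpoint concave on $(a,M)$, and hence concave and continuous there.

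It remains to exclude an upward jump at $M$. If $p(M-)<p^*$, then $p(M+)=p^*$. Fix $s\in(a,M)$, take $t=M-d/2$, and let $d\downarrow0$ through values for which $t+d$ is a continuity point. The left side of \eqref{eq:ratio} tends to $p(M-)/p^*<1$, while the right side tends to $1$. This is a contradiction. Hence $p(M-)=p(M)$, and $p$ is log-concave on $(-\infty,M]$.

\end{document}
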